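# Ordered Boolean matrix factorization meets the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Boolean matrix factorization describes a binary matrix, after a permutation of its rows and columns, as a union of $k$ contiguous tiles. The tiles may overlap, which keeps the description short but makes it harder to read. We ask what the overlap is worth. If the tiles must be disjoint, but the rows and columns may be permuted afresh, how many tiles are needed?

We show that the worst case is $\Theta(k^2/(\log^* k)^2)$. The same tight bound holds for covering the 0s instead of the 1s, and for turning a drawing of a graph with $k$ ribbons into one in which no two ribbons share an edge. The upper bound comes from a polynomial-time reordering algorithm. The lower bound holds even for tiles that wrap around the border, carry real weights, and only approximate the data. We also give tight bounds in terms of both the rank and the size of the matrix.

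## 1 Introduction

A factorization is a useful summary of data only if one can read it. To this end, Tatti and Miettinen [13] introduced ordered Boolean matrix factorization (OBMF), in which both factors have the consecutive ones property. Such a factorization can be drawn as $k$ rectangles on a permuted copy of the matrix. Its symmetric variant draws a graph with $k$ ribbons.

OBMF combines two freedoms: it chooses the order, and it lets the tiles overlap. The second has drawbacks. Overlapping tiles hide each other, and the same edge may be drawn in several ribbons. In this paper we ask whether the first freedom can replace the second.

The obvious example suggests that it can. A grid of $k/2$ horizontal and $k/2$ vertical stripes needs $\Omega(k^2)$ disjoint tiles in its given order. After reordering it needs two. A real lower bound must hold under all pairs of permutations. It also cannot come from the usual notions of rank, because a union of $k$ tiles has at most $2k+1$ distinct rows.

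We show that the worst case is
$$\Theta\!\left(\frac{k^2}{(\log^* k)^2}\right),$$
where $\log^*$ is the iterated logarithm. Thus reordering always beats the trivial quadratic bound, but on some matrices it barely does so. Our algorithm finds a range of tile sizes that contributes little to the matrix. It then moves rows far enough to sort out the smaller tiles, but not far enough to damage the larger ones. Our hard matrices place an error-correcting code in each of $\Theta(\log^* k)$ such ranges.

Section 2 gives the definitions and the main results. Section 3 describes the algorithm, and Section 4 the hard matrices. We treat graphs in Section 5, discuss related work in Section 6, and conclude in Section 7. The proofs are collected in Appendix A.

## 2 Preliminary notation and problem definitions

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and $\log^{(i)}$ is the logarithm iterated $i$ times. For $k\ge n\ge2$ we use the function of Fredman and Tarjan [7],
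$$\beta=\beta(n,k)=\min\{i\ge1:\log^{(i)}n\le k/n\}.$$
Thus $\beta(n,n)=\log^*n$, while $\beta=1$ for $k\ge n\log n$.

Fix an order of the rows and an order of the columns. A *tile* is a set $I\times J$, where $I$ is an interval of rows and $J$ is an interval of columns. Its *height* is $|I|$ and its *width* is $|J|$. In a *cyclic tile* the intervals may wrap around. We identify a set of entries with its indicator matrix.

A *window* is a $2\times2$ submatrix on consecutive rows and columns. Its *mixed difference* is $z_{11}-z_{12}-z_{21}+z_{22}$, and it is a *corner* if this number is nonzero. Corners and tiles are linked by the following standard facts.

**Lemma 1.** *(a) An $n\times n$ binary matrix with $m$ corners can be partitioned into at most $2m+2n$ tiles, on each of which it is constant.*

*(b) A real linear combination of $t$ cyclic tiles has at most $4t$ corners.*

### 2.2 Problem definitions

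The *ordered rank* $\operatorname{rk}(D)$ of a binary matrix $D$ is the least $k$ such that $D$ is a union of $k$ tiles under some row and column orders. This is the least rank at which OBMF has zero error, that is, at which $D$ is a Boolean product $X^T\circ Y$ of factors with the consecutive ones property [13].

The *disjoint ordered rank* $\operatorname{dj}(D)$ is defined in the same way with pairwise disjoint tiles. This amounts to replacing the Boolean product by the ordinary one. We write $\overline D$ for the matrix obtained by exchanging the 0s and 1s.

**Problem 1.** *Given that $\operatorname{rk}(D)\le k$, how large can $\operatorname{dj}(D)$ and $\operatorname{rk}(\overline D)$ be?*

We can also ask how far the product itself is from having consecutive ones. Let $\operatorname{runs}(D)$ be the total number of maximal runs of 1s in the columns of $D$, minimized over the row orders. None of these measures increases when we pass to a submatrix.

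Our main result determines all three worst cases. The hidden constants are absolute.

**Theorem 2.** *Let $k\ge n\ge2$. Over the $n\times n$ binary matrices with $\operatorname{rk}(D)\le k$,*
$$\max\operatorname{dj}(D)=\Theta\!\left(\frac{n^2}{\beta^2}\right),\qquad \max\operatorname{rk}(\overline D)=\Theta\!\left(\frac{n^2}{\beta^2}\right),\qquad \max\operatorname{runs}(D)=\Theta\!\left(\frac{n^2}{\beta}\right).$$
*Given the $k$ tiles, orders and tilings achieving the upper bounds can be found in polynomial time.*

**Corollary 3.** *Let $k\ge 2$. Over the binary matrices of any size with $\operatorname{rk}(D)\le k$, the maxima of $\operatorname{dj}(D)$ and $\operatorname{rk}(\overline D)$ are both $\Theta(k^2/(\log^*k)^2)$.*

Factorizations are usually approximate, so one may hope to escape the lower bound by accepting some error. Our next result rules this out.

**Theorem 4.** *There are constants $\varepsilon>0$ and $n_0$ with the following property. For all $k\ge n\ge n_0$ there is an $N\times N$ binary matrix $D$, with $\varepsilon n\le N\le n$ and $\operatorname{rk}(D)\le k$, such that*
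$$t+\|D-Z\|_F^2\ \ge\ \varepsilon n^2/\beta^2$$
*whenever, under some row and column orders, $Z$ is a real linear combination of $t$ cyclic tiles or the complement of a union of $t$ cyclic tiles.*

For example, $O(n\log\log n)$ overlapping tiles can describe a matrix exactly, while every model with $o(n^2)$ disjoint tiles gets a constant fraction of its entries wrong.

## 3 Reordering algorithm

Throughout this section, $D$ is an $n\times n$ union of at most $k$ tiles, where $k\ge n$. Heights and widths refer to the initial orders. We assume $\beta\ge14$, since otherwise single entries already give the upper bounds.

### 3.1 Scales

Let $\ell=\lfloor(\beta-2)/3\rfloor$, and let $b$ be the least power of two that is at least $\max(k/n,\ell^2)$. Define
$$h_0=b,\qquad h_s=b^2\,2^{b^2h_{s-1}}\quad(s\in[\ell]),\qquad w=h_\ell.$$
These numbers are powers of two, and they are all small compared with $n$.

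**Lemma 5.** *We have $b^4w^2\le n$.*

Cut the rows into consecutive *blocks* of size $w$, the last possibly shorter. Do the same for the columns. The algorithm never moves a row or a column out of its block.

Let $\mathcal T$ be a family of at most $k$ tiles. We call an entry *$s$-private* for $\mathcal T$ if some tile of $\mathcal T$ covers it, and all tiles of $\mathcal T$ that cover it have height in $(h_{s-1},h_s]$. An entry is $s$-private for at most one $s$.

### 3.2 Ordering the rows

Algorithm 1 orders the rows so that, for the most part, only the $s$-private entries can differ from their vertical neighbours.

> **Algorithm 1:** $\mathrm{Sort}(\mathcal T,s)$
>
> 1. Set $g\leftarrow b^2h_{s-1}$ and $W\leftarrow b\,2^g=h_s/b$.
> 2. Cut the columns into $g$ consecutive groups whose sizes differ by at most one.
> 3. Let $U$ be the union of the tiles of $\mathcal T$ of height at most $h_{s-1}$.
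> 4. Give each row a *signature*: the values of $U$ in that row at the first column of each group.
> 5. Cut the rows into consecutive *segments* of size $W$, the last possibly shorter.
> 6. Sort each segment by signature, and return the resulting row order.

Since $W$ divides $w$, every row stays in its block. By a *vertical pair* we mean two entries of one column whose rows are consecutive in the new order.

**Lemma 6.** *Let $A$ be the union of $\mathcal T$, with its rows ordered by $\mathrm{Sort}(\mathcal T,s)$. All but at most $12n^2/b$ vertical pairs have the following property: if $A$ takes both values on the pair, then the entry with value 1 is $s$-private.*

Some $s$ has at most $n^2/\ell$ private entries, and this gives the bound on runs.

### 3.3 Ordering both sides

To save a second factor of $\ell$ we also permute the columns. Call a tile *wide* if its width is at least $bw$, and *tall* if its height is at least $bw$. Let $\mathcal A$ be the family of wide tiles and $\mathcal B$ the family of tall tiles. A tile may belong to both.

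Permuting columns within blocks hardly affects the union of $\mathcal A$. Likewise, permuting rows within blocks hardly affects the union of $\mathcal B$. We can therefore treat the two families separately, using the row orders and column orders
$$\pi_s=\mathrm{Sort}(\mathcal A,s),\qquad \sigma_t=\mathrm{Sort}(\mathcal B^T,t),$$
where $\mathcal B^T$ consists of the transposed tall tiles.

**Lemma 7.** *The average, over $(s,t)\in[\ell]^2$, of the number of corners of $D$ under $(\pi_s,\sigma_t)$ is at most $66n^2/\ell^2$.*

The full algorithm tries all $\ell^2$ pairs, keeps one with the fewest corners, and applies Lemma 1(a).

## 4 Matrices that resist reordering

We first construct a matrix $H$ in which the rows are far apart, and then set $D=H\lor H^T$. A corner appears wherever a vertical change of $H$ meets a horizontal change of $H^T$. Large distances alone do not force such meetings, since the two orders could steer the changes into different regions. We will show that each kind of change is spread over more than two thirds of the regions, whatever the order.

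The parameters of this section are independent of those of Section 3.

### 4.1 One level

The building block is a family of sparse sets whose differences reach almost every element.

**Lemma 8.** *Let $a\ge2^{14}$ and $f\le16^a$ be positive integers, let $q=a^3$, and let $192/a\le\mu\le1/2$. There are sets $X(1),\dots,X(f)\subseteq[q]$ such that*

*(a) $|X(i)|\le2\mu q$ for every $i$;*

*(b) for any $2a$ distinct indices $i_1,j_1,\dots,i_a,j_a$, all but at most $q/12$ elements of $[q]$ lie in at least $\mu a/4$ of the sets $X(j_p)\setminus X(i_p)$, $p\in[a]$.*

### 4.2 Stacking the levels

Put $\rho=k/n$ and $K=2^{2^{14}}$. Let $N$ be the largest power of two not exceeding $n/(4K^3)$, and take $n_0$ large enough that $N>K$.

Let $\lambda(x)$ be the least power of two that is at least $\log x$. Starting from $N$, apply $\lambda$ at least once, and stop at the first result that is at most $K\rho^{1/3}$. Let $L$ be the number of steps, and name the values backwards:
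$$a_{L+1}=N,\qquad a_s=\lambda(a_{s+1})\quad(s\in[L]).$$
For $s\in[L]$ define
$$q_s=a_s^3,\qquad \mu_s=\frac{2^{-s}+1/L}{24},\qquad u_s=f_1\cdots f_{s-1},$$
where $f_s=2q_{s+1}$ for $s<L$, and $f_L=N/u_L$. Finally, let $G=q_1\cdots q_L$.

**Lemma 9.** *The parameters satisfy the following.*

*(a) $L\le2\beta+1$.*

*(b) For each $s$, the numbers $a_s,f_s,\mu_s$ meet the assumptions of Lemma 8. Moreover, $a_s\ge2^{13+s}$ and $\sum_s\mu_s\le1/12$.*

*(c) $u_s\le a_s^8$ for all $s$, and $f_s\ge2^{a_s/2}$ for $s<L$. The ratio $f_L/G$ is an integer, and $f_L/G\ge2^{a_L/2}/a_L^{14}\ge4$.*

Let $X_s(1),\dots,X_s(f_s)\subseteq[q_s]$ be the sets that Lemma 8 gives for level $s$. We describe an index $r\in[N]$ in two ways.

* It has *digits* $r_s\in[f_s]$, assigned lexicographically with $r_L$ most significant.
* It has a *group* $\gamma(r)\in Q=[q_1]\times\dots\times[q_L]$. To define it, cut $[N]$ into $G$ equal intervals and label them lexicographically by the elements $z\in Q$, with $z_1$ most significant.

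Since $G$ divides $f_L$, the group of $r$ depends only on $r_L$. Define
$$E(r)=\{z\in Q: z_s\in X_s(r_s)\text{ for some }s\},$$
and set
$$H_{rc}=1\iff\gamma(c)\in E(r),\qquad D=H\lor H^T.$$
The two lexicographic orders run in opposite directions. A level that is fine on the rows is therefore coarse on the columns, and this keeps the number of tiles small.

**Lemma 10.** *In the natural order of $[N]$, the matrix $H$ is a union of at most $k/2$ tiles, and $D$ is a union of at most $k$ tiles. The sides of these tiles are dyadic intervals.*

### 4.3 Changes under an arbitrary order

Fix any order of $[N]$, and write $r^+$ for the successor of $r$. For $y,z\in Q$, let $\alpha(y,z)$ be the fraction of the indices $r$ in group $y$ that have a successor and satisfy $z\in E(r^+)\setminus E(r)$.

**Lemma 11.** *Let $\delta=1/(2304L)$. For every order and every $y\in Q$, more than two thirds of the elements $z\in Q$ satisfy $\alpha(y,z)\ge\delta$.*

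Applying this lemma once to the row order and once to the column order yields Theorem 4.

## 5 Symmetric decomposition

When we draw a simple undirected graph, the rows and columns must share one order. A *ribbon* is a pair of disjoint intervals of vertices such that every vertex of one is adjacent to every vertex of the other. An exact symmetric factorization of rank $k$, in the sense of [13], is a cover of the edges by at most $k$ ribbons. A cover by edge-disjoint ribbons is known as an *interval biclique partition* [5].

Using one order seems to force $s=t$ in Lemma 7, which would lose a factor of $\ell$. We avoid this loss by letting each block choose its own scale.

**Theorem 12.** *Let $k\ge2$. If the edges of a graph are covered by $k$ ribbons under some vertex order, then they can be partitioned into $O(k^2/(\log^*k)^2)$ ribbons under some vertex order. The bound is tight, already for bipartite graphs.*

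The lower bound also separates two other encodings of graphs. A *DAG compression* [2] consists of a directed acyclic graph whose sinks are the vertices, together with a set of pairs of its nodes. Each pair stands for all edges between the sinks reachable from one node and those reachable from the other. The size counts nodes, arcs and pairs.

A *signed tree model* uses non-crossing positive and negative pairs of nodes in a tree. Bonnet, Geniet, Kim and Moon [4, Theorem 1] showed that a signed tree model with $p$ pairs yields an interval biclique partition with $O(p)$ parts, and a DAG compression of size $O(p\log n)$ on $n$ vertices. The reverse conversion can be almost quadratic.

**Corollary 13.** *For infinitely many $n$ there is an $n$-vertex graph that has a DAG compression of size $O(n)$, whose DAG is a binary tree, but all of whose signed tree models have $\Omega(n^2/(\log^*n)^2)$ pairs.*

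## 6 Related work

Tatti and Miettinen [13] introduced OBMF with its cyclic and symmetric variants, proved it NP-hard, and gave a greedy algorithm. Contiguous tiles in a given order appear earlier in *geometric tiling* [8]. We know of no earlier comparison of overlapping and disjoint tiles in which the order may be chosen again.

Without contiguity, Problem 1 becomes the classical comparison of the *Boolean rank* with the *binary rank* and with the rank of the complement. Those gaps are exponential; see Parnas [11] for matrices and Pinto [12] for covers and partitions of graphs. They give no superlinear bound here, since each of these ranks is at most $2k+1$ when $\operatorname{rk}(D)\le k$.

*Interval biclique partitions* arose in the study of twin-width [5] and are used in recent shortest-path algorithms [3, 4]. We take the term corner from [6]. The observation in Lemma 1(b) underlies the matrix multiplication algorithm of [4]. As far as we recall, a polynomial gap between general DAG compressions and those whose DAG is a tree is due to Chudigiewitsch, Tantau and Winkler. Corollary 13 is a different separation, as our DAG is already a tree.

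Minimizing the number of runs is the NP-hard *consecutive block minimization* problem [10]. Welzl's spanning paths of low crossing number [14] save a polynomial factor in the number of runs when the VC-dimension is bounded. They do not apply here, because $k$ tiles can express any $\lfloor\sqrt k\rfloor\times\lfloor\sqrt k\rfloor$ matrix.

Two of our ideas have precedents in *regularity theory*. Selecting a quiet range from a rapidly growing sequence of scales is a standard device there, see for example [1]. Superimposing random structures at tower-separated scales goes back to Gowers [9].

## 7 Conclusions

We determined, up to constant factors, what overlap is worth in ordered Boolean matrix factorization. Removing it can raise the rank from $k$ to $\Theta(k^2/(\log^*k)^2)$, and so can exchanging the 0s and 1s. The Boolean product is therefore an essential part of the model, which a better order cannot replace.

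Our results are asymptotic. We did not optimize the constants, which are very large, and we make no claim about the performance of the algorithm on real data. It would be interesting to measure how much overlap real data sets need. Another open question is the corresponding bound for tensors that are unions of $k$ contiguous boxes.

## A Proofs

We prove the lemmas first and then derive the theorems.

**Proof of Lemma 1.** (a) Split each row into maximal constant runs. Merge runs in consecutive rows if they have the same columns and the same value. This partitions the matrix into constant tiles, and we count the runs that start a tile. At most $n$ of them lie in the first row, and at most $n$ others fill a whole row.

Let $R$ be any other run, lying in row $i+1$. Suppose that no window on rows $i$ and $i+1$ that meets $R$ is a corner. Then the two rows have the same horizontal differences inside $R$ and across its ends. At least one end carries a nonzero difference, which determines the value of the run. Hence row $i$ has the same maximal run with the same value, and $R$ does not start a tile.

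So each remaining starting run meets a corner whose lower row is the row of that run. A corner serves at most two such runs.

(b) The mixed difference is linear. For a cyclic tile $I\times J$ it equals
$$(1_I(r)-1_I(r^+))(1_J(c)-1_J(c^+)),$$
where $+$ denotes the successor. This is nonzero on at most four windows. ∎

**Proof of Lemma 5.** Let $T(x)=2^x$ and $\rho=k/n$. Since $\ell\ge4$ and $\rho\ge1$, we have
$$16\le b\le2\max(\rho,\ell^2)\le T^{(\ell)}(\rho).$$
For $h\ge b$ we have $b^22^{b^2h}\le2^{2h^3}\le T(T(h))$. Thus $w\le T^{(3\ell)}(\rho)$, and
$$b^4w^2\le w^6\le T(w)\le T^{(3\ell+1)}(\rho)\le T^{(\beta-1)}(\rho)<n.$$
The last inequality follows from the minimality of $\beta$. ∎

**Proof of Lemma 6.** By Lemma 5 we have $g,W\le n$. Hence there are at most $2n/W$ segments, and each column group has at most $2n/g$ columns. Let $V$ be the union of the tiles of $\mathcal T$ of height greater than $h_s$. We exclude three kinds of vertical pairs.

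(i) *The two rows lie in different segments or have different signatures.* After sorting, at most $(2n/W)2^g=2n/b$ pairs of consecutive rows are of this kind. They give at most $2n^2/b$ vertical pairs.

(ii) *In one of the two rows, $U$ is not constant on the column group containing the pair.* If $U$ is not constant on a group in some row, then a tile of height at most $h_{s-1}$ meets that row and starts or ends in that group. This happens for at most $2kh_{s-1}\le2bnh_{s-1}$ combinations of a row and a group. They contain at most $2bnh_{s-1}\cdot2n/g=4n^2/b$ entries, which lie in at most $8n^2/b$ vertical pairs.

(iii) *The two rows lie in one segment, and $V$ is not constant on that segment in the column of the pair.* In the initial order, each column of $V$ has at most $n/h_s$ runs of 1s. It is therefore nonconstant on at most $2n/h_s$ segments. This gives at most $n\cdot(2n/h_s)W=2n^2/b$ vertical pairs.

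On every other pair, both $U$ and $V$ are constant. If $A$ is 0 on one entry of such a pair, then $U$ and $V$ vanish on both entries. The other entry can then be covered only by tiles of height in $(h_{s-1},h_s]$. ∎

**Proof of Lemma 7.** Let $A$ and $B$ be the unions of $\mathcal A$ and $\mathcal B$, and let $C$ be the union of the remaining tiles. Then $D=A\lor B\lor C$. Fix $(s,t)$, and discard the following windows under $(\pi_s,\sigma_t)$.

(i) *Windows that meet two row blocks or two column blocks.* There are at most $2n^2/w\le2n^2/b$.

(ii) *Windows that contain a 1 of $C$.* By Lemma 5, there are at most $4k(bw)^2\le4b^3w^2n\le4n^2/b$.

(iii) *Windows not in (i) that have a row on which $A$ is not constant, or a column on which $B$ is not constant.* In the initial order, a row of $A$ has at most $n/(bw)$ runs of 1s. It is therefore nonconstant on at most $2n/(bw)$ column blocks. Under $\sigma_t$, these blocks contain at most $2n/b$ adjacent pairs of that row, and each pair lies in at most two windows. Thus $A$ accounts for at most $4n^2/b$ windows, and by symmetry so does $B$.

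(iv) *Windows that contain a pair excluded by Lemma 6, applied to $(\mathcal A,s)$ or, after transposing, to $(\mathcal B^T,t)$.* There are at most $2\cdot2\cdot12n^2/b$.

In total we discard at most $62n^2/b\le62n^2/\ell^2$ windows.

Consider a corner of $D$ that remains. On this window $C$ vanishes, $A$ depends only on the row, and $B$ depends only on the column. If $A$ were constant, the two rows of $D$ in the window would be equal. If $B$ were constant, the two columns would be equal. Neither happens in a corner.

So the window has an entry with $A=B=1$, whose vertical neighbour in the window has $A=0$ and whose horizontal neighbour has $B=0$. By Lemma 6 this entry is $s$-private for $\mathcal A$, and its transpose is $t$-private for $\mathcal B^T$.

Let $p_{st}$ be the number of entries with these two properties. At most $4p_{st}$ corners remain. The properties do not depend on the new orders, and each entry has them for at most one pair $(s,t)$. Hence $\sum_{s,t}p_{st}\le n^2$, and the average number of corners is at most $62n^2/\ell^2+4n^2/\ell^2$. ∎

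**Proof of Lemma 8.** Put each element in each set independently with probability $\mu$. By Hoeffding's inequality, (a) fails with probability at most
$$16^a\exp(-2\mu^2a^3)\le16^a\exp(-2\cdot192^2a)<1/2.$$

Fix $2a$ distinct indices. The number of differences $X(j_p)\setminus X(i_p)$ containing a given element is binomial with mean $M=a\mu(1-\mu)\ge\mu a/2\ge96$. By Chebyshev's inequality, this number is below $\mu a/4$ with probability at most $4/M\le1/24$.

These events are independent for different elements. By Hoeffding's inequality, more than $q/12$ of them occur with probability at most $\exp(-q/288)$. Hence (b) fails with probability at most $16^{2a^2}\exp(-a^3/288)<1/2$. ∎

**Proof of Lemma 9.** We have $\log x\le\lambda(x)<2\log x$ for $x\ge2$. It follows that $\lambda(\lambda(x))\le\log x$ for $x\ge256$.

(a) Suppose that the iteration has not stopped after $2\beta$ steps. All values so far exceed $K$, so the current value is at most $\log^{(\beta)}n\le\rho$. The next value is below $2\log\rho\le K\rho^{1/3}$, and the iteration stops.

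(b) Since $a_2>K$, we have $a_1\ge2^{14}$. The bounds on $\lambda$ then give, by induction,
$$a_s^2\le2^{a_s/2}<a_{s+1}\le2^{a_s}.$$
In particular $a_s\ge2^{13+s}$, and so $\mu_sa_s\ge2^{13}/24>192$. Directly from the definition, $\sum_s\mu_s\le2/24$. For $s<L$ we have $f_s\le2\cdot8^{a_s}\le16^{a_s}$, and also $f_L\le N\le2^{a_L}$. That $f_L$ is an integer follows from (c).

(c) From $a_j^2\le a_{j+1}$ we get $a_1\cdots a_s\le a_s^2$. Hence $u_s=\prod_{j=2}^s2a_j^3\le a_s^8$ and $G\le a_L^6$. For $s<L$ we have $f_s\ge a_{s+1}>2^{a_s/2}$. Finally,
$$\frac{f_L}{G}=\frac{N}{u_LG}\ge\frac{2^{a_L/2}}{a_L^{14}}\ge4.$$
This ratio of powers of two is therefore an integer. ∎

**Proof of Lemma 10.** Fix $s$, and write $z=\gamma(c)$. The condition $z_s\in X_s(r_s)$ is determined by the prefixes $(r_L,\dots,r_s)$ and $(z_1,\dots,z_s)$. All our radices are powers of two, so each prefix specifies a dyadic interval. The entries satisfying the condition therefore form a union of at most
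$$\frac N{u_s}\,q_1\cdots q_s=Nq_1\prod_{j<s}\frac{q_{j+1}}{f_j}=Nq_12^{1-s}$$
tiles. Summing over $s$ gives at most $2Na_1^3\le2NK^3\rho\le k/2$ tiles for $H$. Adding their transposes gives $D$. ∎

**Proof of Lemma 11.** Let $\Pr$ be the uniform measure on $Q$. Fix $y$, let $S=\{z:\alpha(y,z)<\delta\}$, and suppose for a contradiction that $\Pr(S)\ge1/3$.

Let $r$ be an index of group $y$ that has a successor. Its *level* is the largest $s$ with $r_s\ne r_s^+$. An index of level $s$ is *bad* if
$$\Pr\bigl(S\cap(E(r^+)\setminus E(r))\bigr)<\mu_s/48.$$
An *$s$-line* is a maximal set of indices in group $y$ that agree in all digits except the $s$th.

We claim that an $s$-line $\Lambda$ contains fewer than $4a_su_s$ bad indices of level $s$. Suppose not, and associate with each such index $r$ the pair $(r_s,r_s^+)$ of distinct values.

A value is the first coordinate of at most one pair. The successors $r^+$ are distinct and agree with $\Lambda$ in all digits above $s$. As there are $u_s$ choices for the digits below $s$, a value is the second coordinate of at most $u_s$ pairs. Hence each pair shares a value with at most $2(u_s+1)\le4u_s$ pairs, itself included. We can therefore greedily choose a set $R$ of $a_s$ of these bad indices whose pairs use $2a_s$ distinct values.

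The set
$$S'=\{z\in S:z_j\notin X_j(r_j)\text{ for all }j\ne s\}$$
is the same for all $r\in\Lambda$. By Lemmas 8(a) and 9(b),
$$\Pr(S')\ge\frac13-2\sum_j\mu_j\ge\frac16.$$
If $r\in R$, $z\in S'$ and $z_s\in X_s(r_s^+)\setminus X_s(r_s)$, then $z\in E(r^+)\setminus E(r)$. By Lemma 8(b), outside a set of measure at most $1/12$, the coordinate $z_s$ lies in at least $\mu_sa_s/4$ of these differences. Thus
$$\sum_{r\in R}\Pr\bigl(S\cap(E(r^+)\setminus E(r))\bigr)\ge\Bigl(\frac16-\frac1{12}\Bigr)\frac{\mu_sa_s}4=a_s\frac{\mu_s}{48}.$$
This is impossible, since all $a_s$ indices of $R$ are bad. The claim follows.

For each $s$, the $s$-lines partition the group. They have $f_s$ elements if $s<L$, and $f_L/G$ elements if $s=L$. By Lemma 9(c), in either case they have at least $2^{a_s/2}/a_s^{14}$ elements. So the fraction of bad indices in the group is at most
$$\sum_s4a_s^{23}\,2^{-a_s/2}\le\sum_s\frac1{a_s}<\frac14.$$

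The group has at least four indices, and at most one lacks a successor. Hence at least half of its indices have a successor and are not bad. Each of these satisfies
$$\Pr\bigl(S\cap(E(r^+)\setminus E(r))\bigr)\ge\frac1{48\cdot24L}=2\delta.$$
Averaging over the group gives $G^{-1}\sum_{z\in S}\alpha(y,z)\ge\delta$. But the sum has at most $G$ terms, each smaller than $\delta$, which is a contradiction. ∎

**Proof of Theorem 4.** Take the matrix $D$ of Section 4. We have $n/(8K^3)\le N\le n$, and $\operatorname{rk}(D)\le k$ by Lemma 10.

Fix a row order and a column order, with successors $r^+$ and $c^+$ respectively. Call an entry $(r,c)$ a *notch* if
$$D_{rc}=0,\qquad D_{r^+c}=D_{rc^+}=1.$$
Let $\alpha$ and $\alpha'$ be the functions of Section 4.3 for the two orders. By Lemma 11, at least $G^2/3$ pairs $(y,z)$ satisfy both $\alpha(y,z)\ge\delta$ and $\alpha'(z,y)\ge\delta$. Each such pair gives at least $(\delta N/G)^2$ entries $(r,c)$ with
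$$\gamma(r)=y\in E(c^+)\setminus E(c),\qquad \gamma(c)=z\in E(r^+)\setminus E(r).$$
For these entries $H_{rc}=H_{cr}=0$ and $H_{r^+c}=H_{c^+r}=1$, so they are notches. By Lemma 9(a), the number $\nu$ of notches satisfies
$$\nu\ge\delta^2N^2/3=\Omega(n^2/\beta^2).$$

Suppose first that $Z$ is a linear combination of $t$ cyclic tiles. A window whose top left entry is a notch has mixed difference $-1$ or $-2$ in $D$. By Lemma 1(b), at least $\nu-4t$ of these windows have mixed difference 0 in $Z$. By the Cauchy–Schwarz inequality, the squared entries of $D-Z$ sum to at least $1/4$ on each of them. An entry lies in at most four windows, so
$$\nu\le4t+16\|D-Z\|_F^2.$$

Suppose next that $\overline Z$ is a union of $t$ cyclic tiles. A notch of $Z$ lies in one of these tiles, and that tile contains neither the entry below it nor the entry to its right. Each cyclic tile has at most one such entry. Changing one entry of $D$ destroys at most three notches, so
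$$\nu\le t+3\|D-Z\|_F^2.$$
In both cases $t+\|D-Z\|_F^2\ge\nu/16$. ∎

**Proof of Theorem 2.** For the upper bounds we may assume $\beta\ge14$, so that $\ell=\Theta(\beta)$. By Lemmas 7 and 1(a), some pair of orders admits a partition of the whole matrix into at most $132n^2/\ell^2+2n$ constant tiles. This is $O(n^2/\beta^2)$, as $\ell^2\le b\le n$. It bounds both $\operatorname{dj}(D)$ and $\operatorname{rk}(\overline D)$.

For the runs, apply Lemma 6 to the family of all tiles, choosing an $s$ with at most $n^2/\ell$ private entries. At most $12n^2/b+2n^2/\ell$ vertical pairs are then unequal. The number of runs exceeds this by at most $n$, so it is $O(n^2/\beta)$. All of these steps take polynomial time.

For the lower bounds, a matrix with a single 1 handles $n<n_0$. For $n\ge n_0$, apply Theorem 4 with $Z=D$, and pad $D$ with zeros to size $n\times n$. This gives the first two bounds.

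By Lemma 11, under any row order at least $2\delta N^2/3$ entries satisfy $H_{rc}=0$ and $H_{r^+c}=1$. Each marks the start of a different run. So $\operatorname{runs}(H)=\Omega(n^2/\beta)$, and we pad $H$ in the same way. ∎

**Proof of Corollary 3.** The lower bound is Theorem 2 with $n=k$.

For the upper bound, the ends of the $k$ tiles cut the rows into at most $2k+1$ intervals of identical rows, and likewise for the columns. Keep one representative of each interval, and pad with zeros to size $n=2k+1$. Apply Theorem 2 with rank bound $n$, for which $\beta=\log^*n$. Then remove the padding, reinsert each deleted row and column next to its representative, and stretch the tiles accordingly. ∎

**Proof of Theorem 12.** The sides of the ribbons cut the vertex order into at most $4k+1$ intervals. The vertices in one interval are nonadjacent and have the same neighbours. As in the previous proof, we may keep one vertex from each interval and pad to $n=4k+1$ vertices.

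The adjacency matrix is now a union of $2k\le n$ tiles. We apply Section 3 with rank bound $n$, assuming as we may that $\beta=\log^*n\ge14$. The family of tiles is closed under transposition, so $\mathcal B^T=\mathcal A$ and we can take $\sigma_s=\pi_s$.

For each block $i$, choose $s_i\in[\ell]$ uniformly and independently, and order that block as in $\pi_{s_i}$. Use the resulting order for both the rows and the columns.

If $i\ne j$, the pair $(s_i,s_j)$ is uniform on $[\ell]^2$. The submatrix on row block $i$ and column block $j$ is ordered exactly as under $(\pi_{s_i},\sigma_{s_j})$. By Lemma 7, the expected total number of corners inside these submatrices is at most $66n^2/\ell^2$. The other windows cross a block boundary or lie in a diagonal block, and there are at most $2n^2/w+nw\le3n^2/b$ of them.

Hence some common order has $O(n^2/\ell^2)$ corners. Lemma 1(a) then partitions the 1s into $O(n^2/\ell^2)$ tiles. The diagonal is zero, so each of these tiles lies entirely above it or entirely below it. The tiles above it are ribbons that partition the edges.

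For the lower bound, take $D$ from Theorem 4 with $n=k$, and let it be the biadjacency matrix of a bipartite graph. If we list one side after the other, the tiles of Lemma 10 become at most $k$ ribbons. A partition into $p$ ribbons, under any vertex order, partitions the 1s of the adjacency matrix into $2p$ tiles. Since $D$ is a submatrix of the adjacency matrix,
$$2p\ge\operatorname{dj}(D)=\Omega(k^2/(\log^*k)^2).\qquad ∎$$

**Proof of Corollary 13.** The bipartite graph of the previous proof has $2N=\Theta(k)$ vertices. Build the complete binary tree on its vertex order. By Lemma 10, each side of each ribbon is the set of leaves below one node. The tree and at most $k$ pairs therefore form a DAG compression of size $O(N)$.

By [4, Theorem 1], a signed tree model with $p$ pairs gives a partition of the edges into $O(p)$ ribbons. The lower bound in the previous proof then forces $p=\Omega(N^2/(\log^*N)^2)$. ∎
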